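# Learning the order alone: a complexity dichotomy for coefficient-based ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking in the span of $d$ sections of a general kernel whose values are given to $b$ bits. We assume that some function in the span induces a Bayes optimal order, and impose no margin, norm bound or condition on the input distribution. Fix a bounded misranking cost that is positive on the two extreme labels. If the cost satisfies Ptolemy's identity, excess risk $\varepsilon$ can be reached in time polynomial in $d$, $b$ and $1/\varepsilon$. Otherwise the task is at least as hard as learning halfspaces with Massart noise to optimal error, which is intractable under a standard lattice assumption. In particular, the plain misranking probability is tractable for three rating levels and hard for four. We also give two conditions on the distribution that restore tractability. On a fixed finite rating scale, moderate stochastic transitivity suffices for every cost. For real labels and the plain misranking probability, it suffices that the label is an unknown strictly increasing transform of the score plus noise, where the noise has a symmetric unimodal density that may vary arbitrarily with the input.

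**Keywords:** Ranking; General kernel; Generalization bound; Stochastic transitivity; Computational complexity

## 1. Introduction

A ranking function is judged by the order it induces. Since the misranking risk is not convex, kernel methods replace it by a regularized convex loss, see, e.g., [1–4]. Chen, Pan and Li [1] combined the least square ranking loss with a penalty on the coefficients of a kernel expansion, and thereby removed the need for a Mercer kernel.

Such methods find the best order when the hypothesis space approximates the minimizer of the convex risk. This is much stronger than containing a function with the right order, and convex losses can fail without it (see [5,6] for failures of convex losses, and Example 1 below). Minimizing the empirical misranking risk does work [3], but is not known to be efficient. Two questions arise.

- **Cost selection.** Suppose only that the hypothesis space contains a Bayes optimal order. For which misranking costs can one approach the Bayes risk in polynomial time?
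- **Noise conditions.** When a cost is intractable, which properties of the distribution remove the obstacle?

For classification the first question has a negative answer. Halfspaces are learnable under uniform label noise [12], and up to the noise bound under Massart noise [14,15]. Approaching the Bayes risk under Massart noise, however, is cryptographically hard [16].

For ranking with the cost $y-y'$, our assumption is the monotone single index model. The algorithms in [7–9] learn it in time polynomial in a Lipschitz constant and a norm, which can be exponential in the input length. Our main concern is with other costs, for which no conditional mean need be a function of the score. The rank estimators of econometrics [10,11] treat such problems, but maximize discontinuous objectives with no guarantee of time polynomial in the dimension.

Assuming $b$-bit kernel values and a representable Bayes order, we prove the following.

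- A fixed bounded cost, positive on the extreme labels, is learnable in polynomial time if it satisfies Ptolemy's identity. Otherwise it is at least as hard as the Massart problem (Theorem 4).
- Every cost on a fixed finite rating scale is learnable in polynomial time under a relaxed form of moderate stochastic transitivity (Theorem 2).
- The plain misranking probability is learnable in polynomial time in transformation models whose noise has an input-dependent symmetric unimodal density (Theorem 3).

The algorithm combines three known tools: outlier removal [12,13], the level-set updates of regression graphs and multicalibration [7,17], and cutting planes for proper learning [15]. The new step is to show that decorrelating the labels from quadratic polynomials within groups of points is enough to order the groups. That transitive skew-symmetric bilinear preferences have a ratio form is known in utility theory [18]. We show that this form marks a computational boundary.

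Section 2 describes the setting and the algorithm. Section 3 contains the error analysis, Section 4 proves the dichotomy, and Section 5 concludes.

## 2. Coefficient-based ranking by cutting planes

Let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$ with $\mathcal Y\subset[0,M]$. Misranking two items with labels $y>y'$ costs $c(y,y')\in[0,1]$, and a tie costs half as much. Let $\omega$ be the antisymmetric extension of $c$. For independent $(x,y),(x',y')\sim\rho$, the risk of a score function $h$ is

$$\mathcal R(h)=\tfrac12\mathbb E\big[|\omega(y,y')|-\omega(y,y')\,\mathrm{sgn}(h(x)-h(x'))\big].$$

The cost $c=(y-y')/M$ gives the risk in [2] up to scaling, and $c=1$ gives the misranking probability in [3].

Put $B(x,x')=\mathbb E[\omega(y,y')\mid x,x']$. The smallest risk $\mathcal R^*$ over all pairwise rules is attained by $\mathrm{sgn}\,B$, and

$$\mathcal R(h)-\mathcal R^*=\tfrac12\mathbb E\big[|B|-B\,\mathrm{sgn}(h(x)-h(x'))\big]\le2\mathcal D(h),\qquad \mathcal D(h)=\mathbb E\big[B_+\mathbf 1\{h(x)\le h(x')\}\big].\tag{1}$$

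Let $K$ be any kernel, and let the centers $u_1,\dots,u_d$ be chosen before sampling, for instance as the inputs of a separate sample. Define

$$\phi(x)=(K(x,u_1),\dots,K(x,u_d)),\qquad\mathcal H=\{\alpha\cdot\phi:\alpha\in\mathbb R^d\}.$$

Throughout, the entries of $\phi$ are multiples of $2^{-b}$ in $[-1,1]$. Costs, and the functions of the labels used below, have rational values computable in polynomial time. "Affine" and "quadratic" refer to functions of $\phi(x)$.

**Assumption A.** There is $f\in\mathcal H$ such that $B(x,x')>0$ implies $f(x)>f(x')$.

**Example 1.** Let $\phi$ be uniform on $(0,0),(0,1),(1,0),(2,1)$, with noiseless labels $0,0.2,1,1$. Assumption A holds with $\alpha=(2,1)$. The least square ranking risk is minimized by $\alpha=(0.52,-0.16)$, which reverses the first two points.

### 2.1. Grouping the sample

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. We write $E_C$ and $\mathrm{Cov}_C$ for averages and covariances over a subset $C$ of the sample. For the target accuracy $\varepsilon\in(0,1)$, set

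$$a=\frac1{\lceil128/\varepsilon\rceil},\qquad R^2=\Big\lceil\frac{2(d+1)^2}{a}\log\big(m(d+1)4^b\big)\Big\rceil .$$

The procedure Refine receives a tolerance $\eta$ with $1/\eta\in\mathbb N$ and a partition of the sample into at most $N_0$ parts. Each part has $k$ attached functions $\psi_1,\dots,\psi_k:\mathcal Y\to[-1,1]$. Set

$$N=N_0(2/\eta+1)^k,\qquad\beta=a\eta/(2N).$$

Every point holds a vector $v\in[-1,1]^k$, initially zero. A *block* consists of all points with the same part and the same $v$.

1. In each block of size $n\ge am/N$, start with $S$ equal to the block. While some $i\in S$ and some affine $g$ satisfy $g(x_i)^2>(R^2/n)\sum_{j\in S}g(x_j)^2$, delete $i$. The remaining set is a *core*.
2. For each core $C$, complete the constant $1$ to an $E_C$-orthonormal basis $1,z_1,\dots,z_r$ of the affine functions on $C$. The *test sets* are $C$ and all sets $\{i\in C:g(x_i)>\theta\}$ with $g=z_j$ or $g=z_jz_{j'}$.
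3. If a test set $S$ has $|S|\ge\beta m$ and $|E_S\psi_l(y)-v_l|\ge\eta$ for some $l$, move $v_l$ on $S$ by $\eta$ toward that average and return to step 1. Otherwise output the cores.

Rescaling the $z_j$ by positive factors does not change the test sets, so rational arithmetic suffices.

**Lemma 1.** *Let $m\ge2(d+1)N/a^2$. Refine stops after at most $k/(\beta\eta^2)$ updates. Every core has at least $\beta m/\eta$ points and is cut from its block by one quadratic inequality. The output cores cover all but $2am$ points, and each satisfies*

$$\max_Cg^2\le R^2E_Cg^2\quad\text{for all affine }g.\tag{2}$$

*If $t$ is affine with $E_Ct=0$ and $E_Ct^2=1$, then*

$$|E_C[t^j(\psi_l(y)-v_l)]|\le6dR^2\eta,\qquad j=0,1,2.\tag{3}$$

**Proof.** The sum of $(\psi_l(y_i)-v_l)^2$ over all points and all $l$ starts at no more than $km$. Each update lowers it by at least $\beta m\eta^2$.

For step 1, consider the integer matrix $\sum_{i\in S}\tilde x_i\tilde x_i^T$, where $\tilde x=(1,2^b\phi(x))$. The product of its nonzero eigenvalues is an integer between $1$ and $(m(d+1)4^b)^{d+1}$. A deletion that preserves the rank multiplies this product by $1-\ell_S(x_i)\le e^{-R^2/n}$, where $\ell_S(x)=\sup_g g(x)^2/\sum_Sg^2$. There are at most $d+1$ ranks, so at most $an/2+d+1\le an$ points are deleted. Small blocks contain at most $am$ points in total. This proves the size and covering claims, and (2) follows from the stopping rule.

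Since $\ell_S$ increases as $S$ shrinks, the core is the subset of its block on which $\ell_C\le R^2/n$. On a finite set this condition is equivalent to $\tilde x^T(\sum_C\tilde x_i\tilde x_i^T+\nu I)^{-1}\tilde x\le R^2/n$ for small $\nu>0$.

At termination, every test set satisfies

$$\Big|\sum_S(\psi_l-v_l)\Big|\le\max\{\eta|S|,2\beta m\}\le2\eta|C|.$$

Each $g$ in step 2 has $|g|\le R^2$ by (2), so $g=-R^2+\int_{-R^2}^{R^2}\mathbf 1\{g>\theta\}\,d\theta$. Hence $|E_C[g(\psi_l-v_l)]|\le6R^2\eta$. Finally, $t=\sum_j\lambda_jz_j$ with $(\sum_j|\lambda_j|)^2\le d$, which gives (3). ∎

### 2.2. Finding the coefficients

Given a candidate $h=\alpha\cdot\phi$, sort its sample values and mark those at positions $\lceil jam\rceil$, $1\le j\le1/a$. The marked level sets and the gaps between them divide the sample into at most $2/a+1$ *slabs*. Each gap has at most $am$ points.

A *test* uses Refine to split the slabs into cores, and then *certifies* some ordered pairs $(C,D)$ of cores. Two tests are specified in Section 3. If a certified pair has $E_Ch\le E_Dh$, the test returns the inequality

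$$\alpha\cdot(E_C\phi-E_D\phi)\ge1,\tag{4}$$

which the candidate violates. Otherwise it accepts. Our algorithm runs the ellipsoid method with this test and outputs the first accepted function $f_{\mathbf z}$.

Let $\mathcal D_{\mathbf z}$ denote $\mathcal D$ with the expectation replaced by the average over all $m^2$ pairs of sample inputs.

**Theorem 1.** *Suppose that, for every candidate, the test runs in polynomial time and*

(i) *every certified pair satisfies $E_Cf>E_Df$;*

(ii) *the sum of $B_+$ over all uncertified products $C\times D$ is at most $58am^2$.*

*Then the algorithm stops in polynomial time, and $\mathcal D_{\mathbf z}(f_{\mathbf z})\le63a$.*

**Proof.** Impose (4) for all nonempty subsets $C,D$ of the sample with $E_Cf>E_Df$. These inequalities have polynomial encoding length, and a large multiple of the coefficient vector of $f$ satisfies them all. By (i), the test is a separation oracle for this polyhedron until it accepts, and it accepts every point of the polyhedron. The ellipsoid method finds a point of such a polyhedron in oracle-polynomial time [20]. So acceptance occurs in polynomial time.

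For an accepted $h$, consider the pairs with $h(x)\le h(x')$. At most $4am^2$ of them have a point outside the cores, and at most $am^2$ lie in a common gap. Any other such pair lies in a product $C\times D$ with $E_Ch\le E_Dh$, which must be uncertified. Now apply (ii). ∎

## 3. Generalization error analysis

The function averaged in $\mathcal D$ is a fixed bounded weight times the indicator of a halfspace in $\phi(x)-\phi(x')$. The VC bound for $U$-statistics [3] therefore gives $\sup_{\mathcal H}|\mathcal D-\mathcal D_{\mathbf z}|\le a$ with probability $1-\delta/2$, once $m$ exceeds a constant multiple of $(d+\log(2/\delta))/a^2$. By (1), conditions (i) and (ii) then imply

$$\mathcal R(f_{\mathbf z})-\mathcal R^*\le128a\le\varepsilon.\tag{5}$$

It remains to construct tests satisfying (i) and (ii).

Both tests below have the following properties. The attached functions come from a family $\Psi$ fixed before $\mathbf z$ is drawn. The parts start as the slabs, and between calls to Refine one core is moved from one part to another. The quantities $|\Psi|$, $N$, $1/\eta$ and the number of calls are polynomial in the problem parameters and $\log m$.

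Write $\bar\psi(x)=\mathbb E[\psi(y)\mid x]$. For a set $C$, let $\mu_C$ and $\sigma_C$ be the mean and standard deviation of $f$ on $C$. When $\sigma_C>0$, put $t=(f-\mu_C)/\sigma_C$. On a core, $|t|\le R$ by (2).

**Lemma 2.** *For polynomially large $m$, with probability at least $1-\delta/4$, the following holds for every candidate and every core $C$ output by Refine:*

$$|E_C[\psi(y)-\bar\psi(x)]|\le\eta\quad\text{for all }\psi\in\Psi.\tag{6}$$

*Moreover, if $\sigma_C>0$ and $\psi$ is attached to $C$, then*

$$|\mathrm{Cov}_C(t^j,\bar\psi)|\le14dR^2\eta,\qquad j=1,2.\tag{7}$$

**Proof.** Condition on the inputs. By Lemma 1, each update changes the blocks through a bounded number of Boolean operations with sets defined by quadratic inequalities. Every core is therefore built by at most $T$ such operations, where $T$ is polynomial in the parameters and $\log m$.

Quadratic inequalities cut out $m^{O(d^2)}$ subsets of the sample. So all possible cores lie in a family $\mathcal C$, determined by the inputs, with $\log|\mathcal C|=O(T(d^2\log m+\log T))$.

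Apply Hoeffding's inequality to $E_C[t^j(\psi(y)-\bar\psi(x))]$ for all $C\in\mathcal C$ with $|C|\ge\beta m$. We take $j=0$ always, and $j=1,2$ when $\sigma_C>0$ and $|t|\le R$ on $C$. All these averages are at most $\eta$ in absolute value, except with probability

$$6|\Psi||\mathcal C|\exp\big(-\beta m\eta^2/(2R^4)\big).$$

This is below $\delta/4$ for polynomially large $m$. We obtain (6), and together with (3) we obtain $|E_C[t^j(\bar\psi_l-v_l)]|\le7dR^2\eta$ for $j=0,1,2$. Since $E_Ct^j\in\{0,1\}$, (7) follows. ∎

### 3.1. Transitive preferences

We say that the cost has *rank at most $k$* if

$$\omega(y,y')=A\sum_{l=1}^k\psi_l(y)\chi_l(y'),\qquad|\psi_l|,|\chi_l|\le1,\quad A\ge1.$$

Every cost on $k$ labels has this form, with $A=1$ and $\psi_l$ the indicator of the $l$th label.

**Assumption T.** There are known $\kappa\in(0,1]$ and $q\in\mathbb N$ such that, for all $\tau>0$ and all $x,x',x''$,

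$$B(x,x')\ge\tau\ \text{ and }\ B(x',x'')\ge\tau\quad\Longrightarrow\quad B(x,x'')\ge\kappa\tau^q.$$

The case $\kappa=q=1$ is moderate stochastic transitivity (see [19]). The label distribution may still depend on all of $x$, and indifference need not be transitive.

**Theorem 2.** *Fix $q$ and a cost of rank at most $k$. Under Assumptions A and T, a function $f_{\mathbf z}\in\mathcal H$ satisfying (5) with probability $1-\delta$ can be computed with sample size and time polynomial in $d,b,1/\varepsilon,1/\kappa$ and $\log(1/\delta)$. The degree of the polynomial is $O(kq)$.*

**Proof.** Set

$$\tau=\frac{a^2}{192R^4},\qquad\zeta=\frac{\kappa^2\tau^{2q+4}}{200R^2},\qquad\frac1\eta=\Big\lceil\frac{14AkdR^2}\zeta\Big\rceil .$$

Let $\Psi$ consist of all $\psi_l$ and $\chi_l$. The test calls Refine once, with $\psi_1,\dots,\psi_k$ attached to every slab. It certifies $(C,D)$ when $E_{C\times D}\,\omega(y,y')\ge2a$.

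On the event of Lemma 2,

$$|E_{C\times D}\,\omega-E_{C\times D}B|\le2Ak\eta\le a,\tag{8}$$

and, for every input $x'$ and every core with $\sigma_C>0$,

$$|\mathrm{Cov}_C(t^j,B(\cdot,x'))|\le\zeta,\qquad j=1,2.\tag{9}$$

*Step 1: there is almost no preference inside a core.* We claim that

$$E_{C\times C}|B|<\kappa\tau^{q+2}.\tag{10}$$

If $\sigma_C=0$, then $B=0$ on $C\times C$ by Assumption A. Otherwise write $t'=t(x')$ and $s(x')=E_CB(\cdot,x')$. Assumption A, antisymmetry and (9) give

$$E_{C\times C}\big[|B||t-t'|\big]=E_{C\times C}[B(t-t')]=2E_{C\times C}[Bt]\le2\zeta.$$

Hence $E_{C\times C}[|B|(t-t')^2]\le4R\zeta$. For fixed $x'\in C$, (9) also gives

$$\big|E_C[B(\cdot,x')(t-t')^2]-s(x')(1+t'^2)\big|\le3R\zeta.$$

Together these imply $E_C|s|\le7R\zeta$.

Sort $C$ by $f$, breaking ties arbitrarily, and let $F$ be the position divided by $|C|$. Then

$$E_{C\times C}\big[|B||F-F'|\big]=-2E_C[sF]\le14R\zeta.$$

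For any $\lambda>0$, at most a fraction $2\lambda$ of the pairs have $0<|F-F'|\le\lambda$, and $B$ vanishes on the diagonal. Thus $E_{C\times C}|B|\le2\lambda+14R\zeta/\lambda$. The best $\lambda$ gives a bound below $11\sqrt{R\zeta}$, which proves (10).

*Step 2: a substantial preference reaches both sides of the mean.* Let $u=\pm B(\cdot,x')$, and suppose $E_Cu_+\ge\lambda\ge12R^2\tau$. We claim that

$$E_C[u_+\mathbf 1\{f\le\mu_C\}]\ge\frac\lambda{4R^2},\qquad E_C[u_+\mathbf 1\{f\ge\mu_C\}]\ge\frac\lambda{4R^2}.\tag{11}$$

This is clear if $\sigma_C=0$, so assume $\sigma_C>0$.

Suppose that $E_Cu_-\ge2\tau$. Then at least a fraction $\tau$ of $C$ has $B(x,x')\ge\tau$, and at least a fraction $\tau$ has $B(x',x'')\ge\tau$. Assumption T contradicts (10). Therefore $E_Cu_-<2\tau$.

Using (9) and $\zeta\le\tau$, we obtain

$$E_C[u_+t^2]\ge\lambda-3\tau,\qquad|E_C[u_+t]|\le3R\tau.$$

Since $|t|\le R$,

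$$E_C[u_+t_\pm]\ge\frac12\Big(\frac{\lambda-3\tau}R-3R\tau\Big)\ge\frac\lambda{4R}.$$

Using $t_\pm\le R$ once more proves (11).

*Step 3: cores can be compared.* We claim that

$$E_{C\times D}B_+\ge a\quad\Longrightarrow\quad\mu_C>\mu_D.\tag{12}$$

At least a fraction $a/2$ of the points $x'\in D$ satisfy $E_CB(\cdot,x')_+\ge a/2$. By (11),

$$E_{C\times D}\big[B_+\mathbf 1\{f(x)\le\mu_C\}\big]\ge\frac{a^2}{16R^2}=12R^2\tau.$$

So some $x\in C$ has $f(x)\le\mu_C$ and $E_DB(x,\cdot)_+\ge12R^2\tau$. Applying (11) on $D$ yields $x'\in D$ with $f(x')\ge\mu_D$ and $B(x,x')>0$. Hence $\mu_C\ge f(x)>f(x')\ge\mu_D$.

By (8) and (12), condition (i) holds. Applying (12) in both directions shows that $E_{C\times D}B_+$ and $E_{C\times D}B_-$ cannot both reach $a$. An uncertified pair has $E_{C\times D}B<3a$, and therefore $E_{C\times D}B_+<4a$. This proves (ii).

Finally, $1/\eta$ is a polynomial of degree $O(q)$ in the parameters and $\log m$, and all other quantities are bounded by $(1/\eta)^{O(k)}$. This gives the stated degree. ∎

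### 3.2. Real labels with input-dependent noise

The cost $c=1$ has infinite rank on an interval of labels, so Theorem 2 does not apply. We instead let each core select two of its own quantiles.

**Theorem 3.** *Let $c=1$ and $y=G(f(x)+\xi)$, where $f\in\mathcal H$ and $G$ is strictly increasing. Suppose that, given $x$, the noise $\xi$ has an even density that is nonincreasing on $(0,\infty)$. The function $G$ and these densities are unknown, and the densities may depend arbitrarily on $x$. Then a function $f_{\mathbf z}\in\mathcal H$ satisfying (5) with probability $1-\delta$ can be computed with sample size and time polynomial in $d,b,1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Put $U=f(x)+\xi$ and $s_\theta(x)=\mathbb P(U>\theta\mid x)-\frac12$. Then $s_\theta$ is nonincreasing in $\theta$, and $s_\theta(x)(f(x)-\theta)\ge0$.

For a pair with $\Delta=f(x)-f(x')\ge0$, symmetry gives $B=\mathbb P(|\xi-\xi'|<\Delta)$, so Assumption A holds. A centered interval has the largest probability among its translates. Hence $B$ is at most both $\mathbb P(|\xi|<\Delta)$ and $\mathbb P(|\xi'|<\Delta)$. Halving $\Delta$ reduces these probabilities by a factor of at most two. With $p=(f(x)+f(x'))/2$, it follows that

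$$B\le4s_p(x),\qquad B\le-4s_p(x').\tag{13}$$

*Step 1: the number of scales.* The positive differences of $f$ occupy at most $\Lambda=O(d(b+\log(2d)))$ dyadic intervals. This is Goemans' observation (see [21]). To prove it, choose one difference from every second occupied interval, say $n$ in all. Each is at least twice the next, so their $2^n$ subset sums are distinct. The corresponding sums of feature differences are then distinct too. Thus $2^n\le(n2^{b+2}+1)^d$, which gives the bound.

*Step 2: the test.* Set

$$\eta=\frac a{560dR^4},\qquad\zeta=14dR^2\eta\le\frac a{40R},\qquad L=\frac{32R^2}a,\qquad Q=\Big\lceil\frac{8\Lambda(16L+2)}{a^2}\Big\rceil .$$

Divide the labels into $Q$ bins at the quantiles of a separate sample of size $m$. The law of $y$ has no atoms. By uniform convergence of empirical distribution functions, for polynomially large $m$, each bin contains at most $2m/Q$ labels of $\mathbf z$ with probability $1-\delta/4$. Let $n(y)$ be the bin index, and let $\Psi$ consist of the indicators $\mathbf 1\{n(y)\le j\}$.

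Each point holds two indices $j^-,j^+$, initially $1$, which track the levels $\gamma^\pm=\frac12\pm a$. A part consists of the points with the same slab and the same indices. Its attached functions are the four indicators with $j\in\{j^--1,j^-,j^+-1,j^+\}$.

Call Refine. If a core has $E_C\mathbf 1\{n(y)\le j^\pm\}<\gamma^\pm-\eta$, increase that index by one on $C$. If it has $E_C\mathbf 1\{n(y)<j^\pm\}>\gamma^\pm+\eta$, decrease it. Call Refine again after each change. A change lowers

$$\sum_i\sum_\pm\big[\gamma^\pm(n(y_i)-j_i^\pm)_++(1-\gamma^\pm)(j_i^\pm-n(y_i))_+\big]$$

by at least $\eta|C|\ge\beta m$, so there are at most $2Q/\beta$ changes. At the end, certify $(C,D)$ if $j_D^+<j_C^-$.

For the analysis, work on the event of Lemma 2 and regard the bins as closed intervals on the scale of $U$. Write the two bins of a final core as $J^-=[l,l']$ and $J^+=[r',r]$, and put $\bar s_\theta=E_Cs_\theta$. By (6) and $2\eta\le a/4$,

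$$\bar s_l\ge\tfrac34a,\qquad\bar s_{l'}\le\tfrac54a,\qquad\bar s_{r'}\ge-\tfrac54a,\qquad\bar s_r\le-\tfrac34a.\tag{14}$$

At these four endpoints, (7) bounds $|\mathrm{Cov}_C(t^j,s_\theta)|$ by $\zeta$.

*Step 3: certified pairs are correctly ordered.* For each of the four endpoints,

$$\bar s_\theta\ge a/4\quad\Longrightarrow\quad\mu_C>\theta\ \text{ and }\ \mu_C-\theta\ge\sigma_C/(4R).\tag{15}$$

This is immediate if $\sigma_C=0$ or $\theta=-\infty$. Otherwise let $e=(\mu_C-\theta)/\sigma_C$. We have

$$0\le E_C[|s_\theta||t+e|]=E_C[s_\theta(t+e)]\le\bar s_\theta e+\zeta,$$

so $e>-1$. If $e\ge1$, we are done. If $|e|<1$, then

$$\bar s_\theta-3\zeta\le E_C[s_\theta(t+e)^2]\le2R(\bar s_\theta e+\zeta).$$

Since $5R\zeta\le\bar s_\theta/2$, this gives $e\ge1/(4R)$.

The reflected statement holds when $\bar s_\theta\le-a/4$. By (14), $l<\mu_C<r$. A certified pair has $r_D\le l_C$, so condition (i) follows.

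An uncertified pair has $l_C<r_D$. Every midpoint $p$ arising from it therefore satisfies $p>l_C$ or $p<r_D$. The two cases are reflections of each other. To prove (ii), it suffices to bound by $29am^2$ the sum of $B$ over all pairs satisfying

$$x\in C\text{ for some core }C,\qquad\Delta>0,\qquad p>l_C.\tag{16}$$

*Step 4: pairs near a heavy bin.* Call $J\in\{J^-,J^+\}$ *heavy* for $C$ if $\pi(x)=\mathbb P(U\in J\mid x)$ has $E_C\pi\ge a/2$, and *light* otherwise.

Let $J$ be heavy and bounded, and let $\theta\in J$. A symmetric unimodal density is at most $1/(2\lambda)$ at distance $\lambda$ from its center, so $\pi|f-\theta|\le2|J|$. With $V^2=E_C(f-\theta)^2$, (7) and (2) give

$$\tfrac a4V^2\le(E_C\pi-4\zeta)V^2\le E_C[\pi(f-\theta)^2]\le2|J|RV.$$

Using (2) again, we obtain the following bound, which is trivial for unbounded $J$:

$$\max_C|f-\theta|\le L|J|/4.\tag{17}$$

Let $I_C=[\min_Cf,\max_Cf]$. Call a pair in (16) *local* if either

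- $p$ lies in a heavy bin of $C$; or
- $p\in I_C$ and a heavy bin of $C$ meets $I_C$.

Put $w=\max\{\Delta,|I_C|\}$, which is a positive difference of $f$. In both cases, (17) shows that the heavy bin $J$ satisfies $|J|\ge w/L$. It also satisfies $\mathrm{dist}(f(x),J)\le w$. Furthermore,

$$B(x,x')\le\mathbb P(|U'-f(x)|\le2w\mid x').$$

Fix a scale $2^n\le w<2^{n+1}$, and let $\nu$ be the average of the conditional laws of $U$ over the sample. By (6), a core for which $J$ is heavy has at least a fraction $a/4$ of its labels in $J$. Such cores therefore contain at most $8m/(aQ)$ points in total.

For each point $x$ having a local pair with this bin and scale, the sum of $B$ over those pairs is at most $m\nu([f(x)-2^{n+2},f(x)+2^{n+2}])$. Let $W_J$ be the interval of this form with largest $\nu$-measure among these $x$. It has length $2^{n+3}$ and meets $J$. The relevant bins have length at least $2^n/L$, so each real number belongs to at most $16L+2$ of the $W_J$. Hence $\sum_J\nu(W_J)\le16L+2$.

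Summing over scales, the local pairs contribute at most

$$\frac{8\Lambda(16L+2)}{aQ}\,m^2\le am^2.$$

*Step 5: the other pairs.* Fix a core having a nonlocal pair in (16). Let $\theta=l'$ if $J^-$ is heavy, and $\theta=l$ otherwise. By (14), $\bar s_\theta\le2a$. Every nonlocal pair has $p>\theta$, so $B\le4s_\theta(x)_+$ by (13). It remains to show

$$E_C(s_\theta)_+\le7a.\tag{18}$$

If $\theta\le\min_Cf$, then $s_\theta\ge0$ on $C$ and (18) holds. Otherwise both $\theta$ and the midpoint of a nonlocal pair lie in $I_C$. So no heavy bin meets $I_C$. In particular $J^-$ is light, $\theta=l$, and (15) applies to $\theta$.

We also have $r'\ge\mu_C$. If $J^+$ is light, then $\bar s_{r'}\le-a/4$, and this follows from the reflection of (15). If $J^+$ is heavy, it misses $I_C$ and $r>\mu_C$, so it lies above $I_C$.

Where $f\le r'$, we have $(s_\theta)_+\le s_\theta-s_{r'}$. This difference is nonnegative everywhere, and its mean is at most $4a$ by (14). Where $f>r'$, we have $f-\theta\ge\mu_C-\theta>0$. Hence

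$$E_C[s_\theta\mathbf 1\{f>r'\}]\le\frac{E_C[s_\theta(f-\theta)]}{\mu_C-\theta}\le\bar s_\theta+4R\zeta\le3a.$$

This proves (18). The nonlocal pairs contribute at most $28am^2$, and (ii) follows. ∎

## 4. Classification of misranking costs

In the *Massart problem*, $b$-bit inputs in $[-1,1]^d$ come from an arbitrary distribution and are labeled by an unknown halfspace. Each label is flipped with an input-dependent probability bounded by a constant below $1/2$. The goal is to find a classifier with error at most $\mathrm{OPT}+\varepsilon$ in time polynomial in $d,b,1/\varepsilon$.

Assuming subexponential hardness of Learning with Errors, no such algorithm exists. Indeed, by [16], no polynomial-time learner can go below a fixed multiple of the noise bound, even when $\mathrm{OPT}\to0$ as $d\to\infty$.

**Theorem 4.** *Let $0,M\in\mathcal Y$, and fix a cost with $c(M,0)>0$. Consider Ptolemy's identity*

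$$c(y_1,y_3)\,c(y_2,y_4)=c(y_1,y_2)\,c(y_3,y_4)+c(y_1,y_4)\,c(y_2,y_3).\tag{19}$$

(a) *If (19) holds for all labels $y_1>y_2>y_3>y_4$, then under Assumption A a function $f_{\mathbf z}\in\mathcal H$ satisfying (5) with probability $1-\delta$ can be learned in time polynomial in $d,b,1/\varepsilon$ and $\log(1/\delta)$.*

(b) *If (19) fails for one such quadruple, any polynomial-time learner that reaches excess risk $\varepsilon$ under Assumption A yields a polynomial-time algorithm for the Massart problem. This holds already for the linear kernel, even if the learner may output any efficiently evaluable antisymmetric pairwise rule.*

**Proof.** Identity (19) says that the Pfaffian $\omega_{12}\omega_{34}-\omega_{13}\omega_{24}+\omega_{14}\omega_{23}$ vanishes, where $\omega_{ij}=\omega(y_i,y_j)$.

(a) The Pfaffian is alternating, so it vanishes on all quadruples. Evaluating it at $(y,y',M,0)$ gives

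$$c_0\,\omega(y,y')=u(y)v(y')-v(y)u(y'),$$

where $c_0=c(M,0)$, $u=\omega(\cdot,0)\ge0$ and $v=\omega(M,\cdot)\ge0$. Thus the cost has rank at most two.

Put $n(x)=\bar u(x)+\bar v(x)\le2$. Then $c_0B(x,x')\le n(x)n(x')$, and expanding both sides verifies

$$n(x')B(x,x'')=n(x'')B(x,x')+n(x)B(x',x'').$$

If $B(x,x')$ and $B(x',x'')$ are at least $\tau>0$, it follows that

$$B(x,x'')\ge\tau\,n(x)/n(x')\ge c_0\tau^2/4.$$

So every distribution satisfies Assumption T, and Theorem 2 applies.

(b) On the four labels, the matrix $(\omega_{ij})$ is invertible. It defines a nondegenerate antisymmetric form $[\cdot,\cdot]$ on $\mathbb R^4$. Let $P_0$ be the uniform distribution on these labels.

The hyperplane $\{e:[e,P_0]=0\}$ is spanned by $P_0$ and a plane $V$ of vectors with zero coordinate sum. A nondegenerate form on $\mathbb R^4$ cannot vanish on a three-dimensional subspace, so it does not vanish on $V$. Choose small rational $e,e'\in V$ with $\lambda=[e,e']>0$. Then $P_\pm=P_0\pm e$ and $P'=P_0+e'$ are probability vectors with

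$$[P_+,P_-]=0,\qquad[P_\pm,P']=\pm\lambda.\tag{20}$$

Consider a Massart instance with examples $(x,s)$, where $s\in\{-1,1\}$. Append a constant coordinate and shift the threshold slightly. We may then assume that $g(x)=\mathbb E[s\mid x]$ has the sign of $\alpha\cdot x\ne0$.

Generate ranking examples as follows. With probability $1/2$, draw $(x,s)$ and output $x$ with a label drawn from $P_s$. Otherwise output the input $0$ with a label drawn from $P'$. By (20),

$$B(x,x')=0\quad\text{for }x,x'\ne0,\qquad B(x,0)=\lambda g(x).$$

So Assumption A holds with $f(x)=\alpha\cdot x$.

By the identity in (1), a rule $r(x,x')\in\{-1,0,1\}$ has excess ranking risk $\frac\lambda4\mathbb E[|g(x)|-g(x)r(x,0)]$. The classifier $r(x,0)$, with ties broken by a fair coin, has excess error $\frac12\mathbb E[|g(x)|-g(x)r(x,0)]$. Ranking to accuracy $\lambda\varepsilon/2$ therefore solves the Massart problem. ∎

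**Example 2.** Identity (19) holds for $c=\gamma(y)-\gamma(y')$ with any nondecreasing gain $\gamma$. It is vacuous on three labels. On four or more labels it fails for $c=1$ and for $c=(y-y')^2/M^2$.

For $c=1$ and ratings $0,1,2,3$, one can take $P_+=\delta_2$, $P_-=\frac12(\delta_0+\delta_3)$ and $P'=\frac35\delta_1+\frac25\delta_3$ in (20), with $\lambda=1/5$. Here $P_+$ beats $P'$ and $P'$ beats $P_-$, while $P_+$ and $P_-$ are tied. Assumption T excludes this configuration.

## 5. Conclusion

For finite-precision kernel expansions containing a Bayes optimal order, Ptolemy's identity separates the tractable misranking costs from the intractable ones. The classification covers bounded costs that are positive on the extreme labels, and is conditional on the hardness of the Massart problem. The separation is purely computational, because empirical risk minimization has excess risk $O(\sqrt{d/m})$ for every bounded cost. Transitive preferences on a fixed rating scale, or the transformation model of Theorem 3, remove the obstacle.

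The polynomials obtained here have high degree, and we claim neither optimal rates nor practical efficiency. We leave open whether the degree in Theorem 2 must grow with $k$, and what can be achieved when the Bayes order is only approximately representable.
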